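# Admissibility of Empirical Likelihood Based Posterior Expectations: prescribed sample spaces, the real line and the nonparametric James–Stein estimator

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Bayes estimators are admissible under mild conditions. We ask whether this remains true when the likelihood is replaced by the empirical likelihood. We consider estimation of a mean under squared error loss from $n\ge2$ observations, with a positive prior density and finite fourth moments. Suppose first that the observations are known to lie in a prescribed set. The posterior expectation is then admissible for every such set and every prior if and only if $n\le5$. For each $n\ge6$ it is inadmissible on a suitable three-point set under a suitable mixture of two normal priors. When the support is unrestricted, admissibility is restored for every $n$ and every prior, proper or improper, whose mass grows at most polynomially. This also holds for coordinatewise estimation in any dimension, and when only distributions with a density are allowed. In the same unrestricted models, the double empirical Bayes version of the James–Stein estimator is admissible when the sample size and the dimension are both at least three.

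*Some key words:* Admissibility; Empirical Bayes methods; Empirical likelihood; James–Stein estimator; Moment problem; Posterior expectation.

## 1. INTRODUCTION

Vexler et al. (2014) estimated a mean by inserting the empirical likelihood (EL) into Bayes' formula and taking the expectation of the resulting distribution. They also estimated the variance of a normal prior from the marginal EL, and so obtained a nonparametric analogue of the James–Stein estimator. A standard reason for using a posterior expectation is that no other estimator is uniformly better. That argument requires the likelihood to be the density of the data, which the EL is not. It is therefore natural to ask whether these estimators can be uniformly improved.

The relation between EL and Bayesian inference has mostly been examined through coverage probabilities or large samples. Lazar (2003) used the criterion of Monahan & Boos (1992). Grendár & Judge (2009) related EL to Bayesian posterior modes, Zhong & Ghosh (2016) derived higher-order expansions of the posterior, and Chang et al. (2024) treated a penalized version with many moment conditions. Schennach (2005) obtained an exponentially tilted variant as a limit of Bayesian procedures. We know of no result on the admissibility of the EL posterior expectation.

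The usual tool for nonparametric admissibility is the stepwise Bayes argument (Johnson 1971, Brown 1981). One shows that an estimator is admissible on every finite set and deduces that it is admissible on the line. Meeden et al. (1985) treated the sample mean and related estimators in this way. Gutmann (1982) showed that Stein's (1956) phenomenon cannot occur on finite sample spaces.

We show that this route works for all priors exactly when $n\le5$. With six or more observations the EL posterior expectation can be dominated on a three-point set. Nevertheless it is admissible on the line for all positive priors of polynomial growth, including those for which the finite-set argument fails. The proof uses the fact that, when a sample contains a distant point, the EL is close to a true binomial likelihood.

Section 2 treats prescribed sample spaces and Section 3 treats unrestricted ones. Section 4 concerns the nonparametric James–Stein estimator, and Section 5 lists the cases left open. Proofs are given in the Appendix.

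## 2. POSTERIOR EXPECTATIONS ON A PRESCRIBED SAMPLE SPACE

Let $X_1,\ldots,X_n$, $n\ge2$, be independent observations from a distribution $F$ with mean $\theta(F)$. A *prior* is a positive, locally integrable function $\pi$ on the line. Define

$$EL(\theta)=\max\Big\{\prod_{i=1}^np_i:\ p_i\ge0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_iX_i=\theta\Big\},$$

with $EL(\theta)=0$ outside the range of the sample. The posterior expectation is

$$\hat\theta=\frac{\int\theta\,EL(\theta)\pi(\theta)\,d\theta}{\int EL(\theta)\pi(\theta)\,d\theta}.\tag{1}$$

If all observations are equal, $\hat\theta$ is their common value, as continuity requires.

The risk of an estimator $\delta$ is $E_F\|\delta-\theta(F)\|^2$. An estimator is admissible in a model if no other estimator has risk at most as large throughout the model and smaller somewhere. For a Borel set $S\subset\mathbb R$, let $\mathcal F(S)$ be the model of all distributions on $S$ with a finite fourth moment.

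**PROPOSITION 1.** *If $2\le n\le5$, then the estimator* (1) *is admissible in $\mathcal F(S)$ for every $S$ and every prior.*

The proof reduces the problem to binomial experiments. When $n\le5$, the only nontrivial ones involve at most three values of the estimator, and any three increasing values can be reproduced by a prior. A fourth value brings in a further constraint, which the EL can violate.

**PROPOSITION 2.** *For every $n\ge6$ there are a three-point set $S$ and a mixture $\pi$ of two normal densities for which* (1) *is inadmissible in $\mathcal F(S)$. The dominating estimator has strictly smaller risk at every distribution that charges all three points.*

The construction uses $S=\{x_-,x_+,1\}$, where $x_\pm=\pm w/(1\pm w)$ and $w>0$ is small. The prior has a narrow main component at $\theta_1=1/2$ and a narrow minor component at $\theta_0=2/7$. The dominating estimator is $\hat\theta+\gamma g$, where

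$$g=(X_1-\theta_1)\{(X_2-\theta_0)(X_3-\theta_0)+\eta\}\,I(X_4=x_-,\ X_5=x_+,\ X_6=\cdots=X_n=1)\tag{2}$$

and $\eta,\gamma>0$ are small.

*Remark 1.* In this example, (1) is not the Bayes estimator for any prior on $\mathcal F(S)$ that gives positive probability to the distributions of full support. The reduction in risk is small, and we do not propose (2) for practical use. Brown et al. (1992) found the same threshold, between five and six observations, in the different problem of estimating a binomial variance by maximum likelihood.

## 3. POSTERIOR EXPECTATIONS ON AN UNRESTRICTED SAMPLE SPACE

Now let the observations be vectors in $\mathbb R^K$, $K\ge1$. Let $\mathcal F_K$ consist of all distributions on $\mathbb R^K$ with finite fourth moments, and let $\mathcal F_K^c$ consist of those that also have a Lebesgue density. The coordinates may be dependent.

Our first lemma describes the EL of a scalar sample that falls into two groups. For a probability vector $q$ of length $r$, put $A(q)=\prod_i(rq_i)$. Then $A(q)\le1$, with equality for uniform $q$.

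**LEMMA 1.** *Suppose that $k$ of the observations, $1\le k\le n-1$, exceed all the others. Then*

$$k^k(n-k)^{n-k}EL(\theta)=\max_{q,q'}A(q)A(q')\frac{(\theta-\mu)_+^k(\mu'-\theta)_+^{n-k}}{(\mu'-\mu)^n},$$

*where $q$ and $q'$ are probability vectors on the lower and upper groups, with means $\mu$ and $\mu'$.*

The binomial approximation that this formula suggests is not accurate enough for our purpose when $k=1$ and the prior has, for example, Cauchy tails. We shall instead reproduce the dependence on the lower group exactly, using the next lemma. It is a version of the classical fact that sequences which grow fast enough are moment sequences (Boas 1939). For a distribution $F$ on a finite set and a sequence $y$ of points of that set, write $F(y)=\prod_iF\{y_i\}$.

**LEMMA 2.** *Let $S$ be finite, let $F_0$ be a distribution on $S$, and let $D>1$. Let $\mathcal V$ be the space of symmetric functions on $S^{n-1}$. There are distributions $F_1,\ldots,F_L$ with support $S$ and constants $c,\varepsilon_0>0$ with the following property. For each $\varepsilon\in\{0,\varepsilon_0\}$ there are a positive $b\in\mathcal V$ and linear functionals $T_0,\ldots,T_L$ on $\mathcal V$ such that*

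(i) *$\sum_{l=0}^LT_l(u)F_l(y)=b(y)u(y)$ for all $u\in\mathcal V$ and $y\in S^{n-1}$;*

(ii) *if $u>0$ and $\max u\le D\min u$, then $T_0(u)\ge0$ and $T_l(u)\ge c\max u$ for $l\ge1$;*

(iii) *$T_0(1)=\varepsilon$, while $T_1(1),\ldots,T_L(1)$ do not depend on $\varepsilon$.*

We say that a prior has *polynomial growth* if $\int_{-x}^x\pi(\theta)\,d\theta=O(x^a)$ as $x\to\infty$, for some $a$. Every proper prior has polynomial growth, as does the flat prior.

**PROPOSITION 3.** *Let $n\ge2$ and $K\ge1$. Let $\hat\theta_j$ be the estimator* (1) *computed from the $j$th coordinates with a prior $\pi_j$ of polynomial growth. Then $(\hat\theta_1,\ldots,\hat\theta_K)^T$ is admissible in $\mathcal F_K$ and in $\mathcal F_K^c$.*

*Remark 2.* No smoothness or tail regularity of the priors is assumed. Since $K$ is arbitrary, these estimators are not subject to Stein's phenomenon in either model. Proposition 3 also covers the prior of Proposition 2, so the improvement (2) cannot be extended from three points to the line.

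## 4. THE NONPARAMETRIC JAMES–STEIN ESTIMATOR

Let $EL_j$ be the EL of the $j$th coordinates. The double empirical Bayes estimator of Vexler et al. (2014) has components

$$\hat\theta_{Ej}=\frac{\int\theta\,EL_j(\theta)e^{-\theta^2/(2\tilde\sigma^2)}\,d\theta}{\int EL_j(\theta)e^{-\theta^2/(2\tilde\sigma^2)}\,d\theta},\qquad j=1,\ldots,K,\tag{3}$$

where $\tilde\sigma$ maximizes

$$J(\sigma)=\prod_{j=1}^K\sigma^{-1}\int EL_j(\theta)e^{-\theta^2/(2\sigma^2)}\,d\theta,\qquad\sigma>0.$$

We complete the definition as follows. If a coordinate is constant in the sample, $EL_j(\theta)\,d\theta$ is replaced by a unit mass at that value. If there are several maximizers, we take the largest. If there is none, the supremum is approached as $\sigma\to0$, and we put $\hat\theta_E=0$.

**PROPOSITION 4.** *If $n\ge3$ and $K\ge3$, then the estimator* (3) *is admissible in $\mathcal F_K$ and in $\mathcal F_K^c$.*

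The dimension enters through the marginal EL. For large $\sigma$, a coordinate with $k$ very distant observations contributes a factor of order $\sigma^k$ to $J(\sigma)$, while the other coordinates contribute $\sigma^{1-K}$. When $K\ge3$, one or two distant observations therefore cannot move the estimator in proportion to their size. A contamination argument of the kind used by Bahadur & Savage (1956) then applies.

## 5. DISCUSSION

Propositions 1 and 2 give the exact sample size at which EL posterior expectations lose their guarantee of admissibility. Propositions 3 and 4 show that, for the estimators they cover, a uniform improvement needs some restriction of the model. Admissibility in an unrestricted model is a weak recommendation. The last step in the proof of Proposition 4 shows, for example, that every bounded symmetric estimator has it.

Several cases remain open. For $n\ge6$ we have not decided whether flat or normal priors give admissible estimators on every finite set, nor whether (1) is admissible on a bounded interval. We have also not treated the joint multivariate EL or general estimating equations.

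## APPENDIX

### *Preliminaries*

Each estimator $\delta$ considered above is symmetric in the observations and has finite risk. An estimator $\delta+g$ has no larger risk at $F$ if and only if $g$ is square integrable and

$$E_F\big[2g^T\{\theta(F)-\delta\}-\|g\|^2\big]\ge0.\tag{A1}$$

Averaging $g$ over permutations of the observations preserves (A1). If this average vanishes, then (A1) gives $E_F\|g\|^2=0$. To prove admissibility it therefore suffices to show that a symmetric $g$ satisfying (A1) throughout the model vanishes.

We also use the following standard fact. If $g$ is symmetric and $E_Fg=0$ for all mixtures $F$ of $G_1,\ldots,G_n$, then $\int g\,dG_1\cdots dG_n=0$. This follows by comparing coefficients of the mixing weights.

### *Proof of Proposition 1*

We show that $g$ vanishes at every sample, so we may assume that $S$ is finite. Applying (A1) to point masses shows that $g$ vanishes at constant samples. Suppose that $g\not\equiv0$, and choose a sample of least range at which $g\ne0$. After an affine change of variable, its extremes are 0 and 1. Every sample in $[0,1]$ at which $g\ne0$ then contains both 0 and 1.

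Let $s_1,\ldots,s_r$ be the points of $S\cap(0,1)$. Give $s_i$ probability $\eta^{(n+1)^i}$, and divide the remaining probability between 0 and 1 in proportions $1-p$ and $p$, where $0<p<1$. A sample containing $c_i$ copies of each $s_i$ has probability of exact order $\eta^{\sum_ic_i(n+1)^i}$ as $\eta\to0$. Distinct count vectors have distinct exponents.

Among samples at which $g\ne0$, choose the count vector with least exponent, and put $N=n-\sum_ic_i$. Let $g_k$ and $d_k$ be the values of $g$ and $\hat\theta$ when these interior entries are joined by $k$ ones and $N-k$ zeros. Dividing (A1) by the leading power of $\eta$ and letting $\eta\to0$ gives

$$\sum_{k=1}^{N-1}\binom Nkp^k(1-p)^{N-k}\{2g_k(p-d_k)-g_k^2\}\ge0,\qquad0<p<1.$$

Some $g_k$ is nonzero. We therefore obtain a contradiction by integration if there is a nonzero finite measure $\Pi$ on $(0,1)$ with

$$\int(p-d_k)p^k(1-p)^{N-k}\,\Pi(dp)=0,\qquad k=1,\ldots,N-1.\tag{A2}$$

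If $N=n$, then $EL(\theta)$ is proportional to $\theta^k(1-\theta)^{n-k}$, and $\Pi(dp)=\pi(p)\,dp$ satisfies (A2).

Otherwise $N\le4$. On $(0,1)$ we have $d\log EL(\theta)/d\theta=n\lambda$, where $\lambda$ is the root in $(-1/(1-\theta),1/\theta)$ of

$$\sum_{i=1}^n\frac{X_i-\theta}{1+\lambda(X_i-\theta)}=0$$

(e.g., Owen 2001). The left side decreases strictly in $\lambda$, and it increases strictly when a zero is replaced by a one. Hence the ratio of the ELs for $k+1$ and $k$ ones is strictly increasing in $\theta$, and $0<d_1<\cdots<d_{N-1}<1$.

Put $r_k=d_k/(1-d_k)$, and extend this sequence if necessary to $r_1<r_2<r_3$. Consider two-point laws with mean $r_1$ and second moment $r_1r_2$. As the lower atom moves from 0 to $r_1$, the third moment moves continuously from $r_1r_2^2$ to infinity. Thus some positive two-point variable $V$ has $EV^k=r_1\cdots r_k$ for $k\le3$. With $v=p/(1-p)$, the integrand in (A2) equals

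$$(1-d_k)\,p(1-p)^N(v^k-r_kv^{k-1}).$$

The law of $V/(1+V)$, divided by $p(1-p)^N$, therefore satisfies (A2). ∎

### *Proof of Proposition 2*

*Step 1: the EL ratio.* Put $\xi=\theta/(1-\theta)$, so that $\theta_1$ and $\theta_0$ correspond to $\xi=1$ and $\xi=\rho=2/5$. For $\xi>w$, the distributions on $S$ with mean $\theta$ have probabilities

$$p_\pm=(1-\theta)(1\pm w)(1\pm s)/2,\qquad p_1=(1-\theta)(\xi-ws),\qquad-1\le s\le1,\tag{A3}$$

at $x_\pm$ and 1. Consider a sample with positive counts $i,j,k$ at $x_-,x_+,1$, and put $N=i+j=n-k$ and $\hat s=(j-i)/N$. Its EL is a constant multiple of $(1-\theta)^nL(\xi)$, where

$$L(\xi)=\max_{|s|\le1}(1-s)^i(1+s)^j(\xi-ws)^k.$$

The function $i\log(1-s)+j\log(1+s)$ has its maximum at $\hat s$, with second derivative $-N/(1-\hat s^2)$. Hence, as $w\to0$,

$$\log L(\xi)=\text{const}+k\log(\xi-w\hat s)+\frac{w^2k^2(1-\hat s^2)}{2N\xi^2}+O(w^3).$$

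Let $Q=L(\rho)/L(1)$, and for $|s|\le1$ let $Q^*=\{(\rho-ws)/(1-ws)\}^k$. Since $\rho^{-1}-1=3/2$ and $\rho^{-2}-1=21/4$, we obtain, uniformly in $s$,

$$\rho^{-k}(Q-Q^*)=\tfrac32kw(s-\hat s)+\tfrac18w^2U+O(w^3),\tag{A4}$$

where

$$U=(21k-9k^2)(s^2-\hat s^2)+21k^2(1-\hat s^2)/N.$$

*Step 2: a sign calculation.* Fix $X_4,\ldots,X_n$ as in (2), and define

$$W(F)=E_F\{(X_1-\theta_1)(X_2-\theta_0)(X_3-\theta_0)Q\}.$$

We claim that, for small $w$, $W(F)>0$ for every $F$ with mean $\theta_1$.

Let $s$ be the parameter of $F$ in (A3), and put $(\xi_1,\xi_2,\xi_3)=(1,\rho,\rho)$. If $\theta'$ corresponds to $\xi'$, then $p_1(1-\theta')$ and $p_\pm(x_\pm-\theta')$ are the same positive multiple of $1-ws$ and $(\pm w-\xi')(1\pm s)/2$, respectively. Thus $W(F)$ is a positive multiple of

$$W_1=\sum_{I\subset\{1,2,3\}}(1-ws)^{3-|I|}\,E\Big\{Q\prod_{a\in I}(we_a-\xi_a)\Big\}.$$

Here $e_1,e_2,e_3$ are independent signs with mean $s$, and $Q$ is evaluated at $N=2+|I|$, $k=n-N$ and $\hat s=N^{-1}\sum_{a\in I}e_a$. With $Q^*$ in place of $Q$, the sum factorizes into a multiple of $\prod_a(\rho-\xi_a)=0$. We may therefore replace $Q$ by $Q-Q^*$ and use (A4).

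For $N=2,3,4,5$ define

$$c_N=5\rho^{3-N}\sum_{|I|=N-2}\ \prod_{a\in I}(-\xi_a),\qquad c_N'=5\rho^{3-N}\sum_{|I|=N-2}\ \sum_{a\in I}\ \prod_{a'\in I\setminus\{a\}}(-\xi_{a'}).$$

Then $(c_N)=(2,-9,12,-5)$ and $(c_N')=(0,15,-45,30)$, so that

$$\begin{gathered}\sum c_NN=\sum c_N=\sum\frac{c_N}{N}=0,\qquad\sum\frac{c_N}{N^2}=\frac1{20},\qquad\sum\frac{c_N}{N^3}=\frac{77}{1200},\\ \sum c_N'=0,\qquad\sum\frac{c_N'}{N}=-\frac14.\end{gathered}\tag{A5}$$

Also $E(s-\hat s)=2s/N$, and $E\{e_a(s-\hat s)\}=(3s^2-1)/N$ for $a\in I$.

In $5\rho^{3-n}W_1$, the coefficient of $w$ is $3s\sum c_Nk/N=0$. The coefficient of $w^2$ is

$$-3s^2\sum c_N\frac{(5-N)k}{N}+\frac32(3s^2-1)\sum c_N'\frac kN+\frac18\sum c_NEU.$$

By (A5), the first term vanishes and the second equals $3n(1-3s^2)/8$. The third is an affine function of $s^2$, and

$$EU=\begin{cases}(9k^2-21nk/N)(N-2)/N^2+21k^2/N,&s=0,\\4(21nk/N-9k^2)(N-1)/N^2,&s^2=1.\end{cases}$$

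Substituting $k=n-N$ and using (A5), the third term equals $149n^2/1600-21n/80$ at $s=0$ and $61n^2/800+21n/40$ at $s^2=1$. Altogether,

$$5\rho^{3-n}W_1=\frac{nw^2}{1600}\big\{(149n+180)(1-s^2)+(122n-360)s^2\big\}+O(w^3),$$

uniformly for $|s|\le1$. This proves the claim, and we fix such a $w$.

*Step 3: domination.* Let $W_\eta(F)=W(F)+\eta E_F\{(X_1-\theta_1)Q\}$. By compactness we can fix $\eta>0$ so that $W_\eta$ is positive whenever $\theta(F)=\theta_1$.

First take a prior with atoms at $\theta_1$ and $\theta_0$, the weight at $\theta_0$ being a suitable constant multiple of a small $\varepsilon$. On samples containing all three points,

$$\hat\theta=\theta_1-\varepsilon Q+O(\varepsilon^2).$$

Since $n\ge6$, the function $g$ in (2) vanishes on all other samples. Write $P=p_-p_+p_1^{n-5}$ and $\theta=\theta(F)$. Uniformly over $\mathcal F(S)$,

$$E_F\{g(\theta-\hat\theta)\}=P\big[(\theta-\theta_1)^2\{(\theta-\theta_0)^2+\eta\}+\varepsilon W_\eta(F)+O(\varepsilon^2)\big].$$

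In a neighbourhood of $\{F:\theta(F)=\theta_1\}$, the function $W_\eta$ is bounded below by a positive constant. Outside that neighbourhood, so is the first term in the bracket. For a fixed small $\varepsilon$, the bracket thus has a positive lower bound on $\mathcal F(S)$.

The bracket depends continuously on finitely many values of $\hat\theta$. A positive lower bound $c$ therefore persists when the two atoms are replaced by normal densities of sufficiently small variance. Finally $E_Fg^2\le CP$ for some $C$. The risk of $\hat\theta$ exceeds that of $\hat\theta+\gamma g$ by at least $(2c\gamma-C\gamma^2)P$, and taking $\gamma=c/C$ completes the proof. ∎

### *Proof of Lemma 1*

Write the weights on the two groups as $(1-p)q$ and $pq'$. The mean constraint gives $p=(\theta-\mu)/(\mu'-\mu)$. The product of the weights is $p^k(1-p)^{n-k}\prod q_i\prod q_i'$, and the formula follows. ∎

### *Proof of Lemma 2*

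Let $S=\{s_1,\ldots,s_r\}$, and regard members of $\mathcal V$ as functions of count vectors $a$ with total $n-1$. For each count vector $a'$, let $F_{a'}\{s_i\}$ be proportional to $\kappa^{2a_i'}$. Then $F_{a'}(a)$ is a positive multiple, depending only on $a'$ and $\kappa$, of

$$\kappa^{\|a\|^2}\kappa^{-\|a-a'\|^2}.$$

The matrix $(\kappa^{-\|a-a'\|^2})$ tends to the identity as $\kappa\to\infty$. For large $\kappa$, the functions $F_{a'}$ thus form a basis $F_1,\ldots,F_L$ of $\mathcal V$. Moreover, with $b_0(a)=\kappa^{\|a\|^2}$, the coordinates of $b_0u$ in this basis are positive for all $u$ in the compact set $\{1/D\le u\le1\}$.

Let $\bar u$ be the average of the values of $u$. Put $b=b_0+\varepsilon F_0$ and $T_0(u)=\varepsilon\bar u$, and let $T_1(u),\ldots,T_L(u)$ be the coordinates of $b_0u+\varepsilon(u-\bar u)F_0$. Properties (i) and (iii) are immediate. Property (ii) holds for small $\varepsilon$ by compactness and homogeneity. ∎

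### *Proof of Proposition 3*

Let $g$ be symmetric and satisfy (A1) for all finitely supported $F$. Fix a finite set $S\subset[-B,B]^K$, $B\ge1$, and a distribution $F_0$ on $S$. Steps 1–4 show that $E_{F_0}g_1=0$. The same argument applies to each coordinate, and then $g\equiv0$ by the Preliminaries. As in the method of Blyth (1951), we integrate (A1) against a sequence of priors. Write $\pi=\pi_1$.

*Step 1: samples with a distant point.* Let $z=(x,0,\ldots,0)^T$, and take $t\ge3B$ and $x\ge4t$. Positive constants $c,C$ do not depend on $t$ or $x$, whereas $c_t,C_t$ may depend on $t$. Put

$$M_j=M_j(x)=\int_{-B}^x\max(\theta,1)^j\pi(\theta)\,d\theta.$$

The product $\prod_{j=1}^nM_j(x)$ is nondecreasing and grows at most polynomially. There is therefore a sequence $x\to\infty$ along which $M_j(x)\le CM_j(x/2)$ for $1\le j\le n$. We use only such $x$.

Consider a sample made of $k$ copies of $z$, $1\le k\le n-1$, and a sequence $y\in S^{n-k}$. By Lemma 1, the EL of its first coordinates is supported in $[-B,x]$. There it is proportional to $\lambda_y(\theta)w_k(\theta)$, where

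$$w_k(\theta)=(1-\theta/x)^{n-k},\qquad\lambda_y(\theta)=\max_qA(q)(\theta-\mu)_+^k(1-\mu/x)^{-n}.$$

Since $|\mu|\le B$ and $\max A=1$,

$$|\lambda_y(\theta)-\theta^k|\le C\max(\theta,1)^{k-1}\quad(-B\le\theta\le x),\qquad\lambda_y(\theta)\ge c\theta^k\quad(2B\le\theta\le x).\tag{A6}$$

The positivity of $\pi$ and the choice of $x$ give $\int\lambda_yw_k\pi\ge c\int_{2B}^{x/2}\theta^k\pi\ge cM_k$. The value $d_y$ of $\hat\theta_1$ at this sample therefore satisfies

$$\int_{-B}^x(\theta-d_y)\lambda_yw_k\pi\,d\theta=0,\qquad|d_y|\le CM_{k+1}/M_k.\tag{A7}$$

*Step 2: a prior on distributions.* For $y\in S^{n-1}$, let $\Lambda_y$ be the image of the measure $\lambda_yw_1\pi\,d\theta$ on $[-B,x)$ under $\theta\mapsto\tau=\max(\theta,t)$. Put

$$Z(y)=\int(1-\tau/x)\,\Lambda_y(d\tau).$$

By (A6) and the choice of $x$, the ratios $Z(y)/M_1$ and $\Lambda_y\{t\}/M_1(t)$ lie between $c$ and $C$. So does $\lambda_y(\tau)/\tau$ for $t<\tau<x$. Regarded as functions of $y$, each of $1/Z$, $\Lambda_\cdot\{t\}/Z$ and $\lambda_\cdot(\tau)/Z$ thus satisfies $\max u\le D\min u$, where $D$ depends only on $n$, $B$ and $\pi$. We take $D$ large enough to serve also after reflection of the first coordinate.

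Apply Lemma 2 with either value of $\varepsilon$, and define nonnegative measures on $[t,x)$ by

$$\nu_l(d\tau)=T_l\{\Lambda_\cdot(d\tau)/Z\},\qquad l=0,\ldots,L.$$

Let $\mu_l$ be the first coordinate of the mean of $F_l$. Let $H_{l,\tau}$ be the mixture of $F_l$ and the point mass at $z$ in which $z$ has probability $(\tau-\mu_l)/(x-\mu_l)$. The first coordinate of its mean is $\tau$. Give $H_{l,\tau}$ the weight

$$\Pi(l,d\tau)=\frac{(1-\mu_l/x)^n}{(\tau-\mu_l)w_1(\tau)}\,\nu_l(d\tau).$$

The total mass of $\Pi$ is at most $C\{M_1(t)/t+\int_t^x\pi\}/M_1\le C/t$. For an ordered sample $\omega$ with $k$ copies of $z$ and remaining entries $y$,

$$H_{l,\tau}(\omega)\,\Pi(l,d\tau)=x^{-k}F_l(y)(\tau-\mu_l)^{k-1}(1-\tau/x)^{1-k}\,\nu_l(d\tau).\tag{A8}$$

Define

$$m(\omega)=\int H_{l,\tau}(\omega)\,d\Pi,\qquad e(\omega)=\int\{\tau-\hat\theta_1(\omega)\}H_{l,\tau}(\omega)\,d\Pi.$$

We integrate (A1) with respect to $\Pi$. Each coordinate $j\ge2$ contributes at most $(\theta_j-\hat\theta_j)^2\le4B^2$ to the integrand. The sample with $k=n$ contributes nothing, because (A1) at a point mass gives $g(z,\ldots,z)=0$. For $1\le k\le n-1$ we use $2g_1e-g_1^2m\le e^2/m$. Thus

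$$0\le2\sum_{\omega\in S^n}g_1(\omega)e(\omega)+\sum_{\omega:\,1\le k\le n-1}\frac{e(\omega)^2}{m(\omega)}+\frac Ct.\tag{A9}$$

*Step 3: the second sum in* (A9) *tends to zero as $x\to\infty$.* For $k=1$, Lemma 2(i) shows that the sum of (A8) over $l$ is exactly $b(y)\Lambda_y(d\tau)/\{xZ(y)\}$. Hence $m(\omega)\ge c/x$. By (A7),

$$e(\omega)=\frac{b(y)}{xZ(y)}\int_{-B}^t(t-\theta)\lambda_yw_1\pi\,d\theta=O(t/x),$$

so $e^2/m\to0$.

Now let $2\le k\le n-1$. By (A6) and linearity, $T_l\{\lambda_\cdot(\tau)/Z\}=\tau T_l(1/Z)+O(1/M_1)$. On $(t,x)$, the sum of (A8) over $l$ therefore has density

$$x^{-k}a_y\{\lambda_y(\tau)+O(\tau^{k-1})\}w_k(\tau)\pi(\tau),\qquad a_y=\sum_lF_l(y)T_l(1/Z).$$

By Lemma 2(ii), $a_yM_1$ lies between $c$ and $C$, and the density is at least $cx^{-k}\tau^kw_k\pi/M_1$. The leading term cancels in $e(\omega)$ by (A7), apart from the contribution of $[-B,t]$. That contribution and the atom at $t$ are bounded by $C_tx^{-k}(1+|d_y|)/M_1$. It follows that

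$$|e(\omega)|\le C_t\frac{M_k+|d_y|M_{k-1}}{x^kM_1},\qquad m(\omega)\ge c_t\frac{M_k}{x^kM_1}.$$

Using (A7) and $M_j\le x^{j-1}M_1$, we obtain

$$\frac{e(\omega)^2}{m(\omega)}\le C_t\left\{\frac1x+\Big(\frac{M_{k+1}}{xM_k}\Big)^2\frac{M_{k-1}}{M_k}\right\}.$$

Both ratios in the second term are at most one. If $M_k$ stays bounded, the first ratio tends to zero by dominated convergence. If $M_k\to\infty$, the second tends to zero, since $M_{k-1}\le M_{k-1}(v)+M_k/v$ for each fixed $v\ge1$. Again $e^2/m\to0$.

*Step 4: conclusion for $\mathcal F_K$.* The definition of $Z$ gives $\int(1-\tau/x)\,\nu_l(d\tau)=T_l(1)$. For $\omega\in S^n$ we have $\{\tau-\hat\theta_1(\omega)\}/(\tau-\mu_l)=1+O(1/t)$, so (A8) yields

$$e(\omega)=\sum_lT_l(1)F_l(\omega)+O(1/t).$$

Letting $x\to\infty$ and then $t\to\infty$ in (A9) gives $\sum_lT_l(1)E_{F_l}g_1\ge0$. Reflecting the first coordinate, with the same functionals $T_l$, gives the reverse inequality. The sum thus vanishes both for $\varepsilon=0$ and for $\varepsilon=\varepsilon_0$. Subtracting and using Lemma 2(iii), we get $E_{F_0}g_1=0$. Steps 1–4 did not require $g$ to be measurable.

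*Step 5: distributions with a density.* The estimator (1) is a continuous function of the sample. At nonconstant samples this follows by dominated convergence. At constant samples it follows because (1) lies within the range of the data.

Let a symmetric $g$ satisfy (A1) on $\mathcal F_K^c$. For finitely supported $F$, let $F_h$ be its convolution with the uniform law on $[-h,h]^K$, which has the same mean. By (A1), $E_{F_h}\|g\|^2$ is at most four times the risk of $\hat\theta$, and so it is bounded for $h\le1$. Hence $g$ is locally square integrable. Its average $g_h(\omega)$ over the cube of side $2h$ centred at $\omega$ is bounded as $h\to0$, for each $\omega$. Jensen's inequality and the continuity of $\hat\theta$ give

$$\liminf_{h\to0}E_F\big[2g_h^T\{\theta(F)-\hat\theta\}-\|g_h\|^2\big]\ge0.$$

By Tychonoff's theorem, the functions $g_h$ have a pointwise cluster point along any sequence $h\to0$. Each such cluster point is symmetric and satisfies (A1) for all finitely supported $F$, so it vanishes by Steps 1–4. Hence $g_h\to0$ pointwise, and Lebesgue's differentiation theorem gives $g=0$ almost everywhere. ∎

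### *Proof of Proposition 4*

*Step 1: one or two distant observations.* Take a sample in $[-B,B]^K$, $B\ge1$, and add $x$ to the first coordinate of $k\in\{1,2\}$ observations. We show that, uniformly over such samples as $|x|\to\infty$,

$$\|\hat\theta_E\|=O(1)\quad(k=1),\qquad\|\hat\theta_E\|=o(|x|)\quad(k=2).\tag{A10}$$

The other coordinates of $\hat\theta_E$ lie in $[-B,B]$. By symmetry we may take $x>0$, and we may assume that $\tilde\sigma$ exists. By Lemma 1, $EL_1$ is proportional to a function $\ell$ with

$$\frac{(\theta-B)_+^k\{1-(\theta+B)/x\}_+^{n-k}}{(1+2B/x)^n}\le\ell(\theta)\le\frac{(\theta+B)_+^k\{1-(\theta-B)/x\}_+^{n-k}}{(1-2B/x)^n}.$$

Normalize the other ELs to have total mass one. Up to a factor free of $\sigma$,

$$J(\sigma)=\zeta(\sigma)\,\sigma^{-K}\int\ell(\theta)e^{-\theta^2/(2\sigma^2)}\,d\theta,\qquad e^{-KB^2/(2\sigma^2)}\le\zeta(\sigma)\le1.$$

For $k=1$, we have $J(1)\ge c$ and $J(\sigma)\le C\sigma^{2-K}$ when $\sigma\ge1$. Since $K\ge3$, this gives $\tilde\sigma=O(1)$.

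For $k=2$, put

$$G(a)=\int_0^\infty v^2(1-av)_+^{n-2}e^{-v^2/2}\,dv.$$

Since $n\ge3$, we have $G(a)<G(0)$ for every $a>0$. The substitution $\theta=\sigma v$ gives $J(\sigma)\ge\sigma^{3-K}\{G(0)+o(1)\}$ at $\sigma=x^{1/2}$. It also gives $J(\sigma)\le\sigma^{3-K}\{G(a)+o(1)\}$ uniformly for $\sigma\ge ax$. As $\sigma^{3-K}$ is nonincreasing and $a>0$ is arbitrary, $\tilde\sigma=o(x)$.

In either case put $u=B+\tilde\sigma=o(x)$. Then $\ell\ge cu^k$ on $[2u,3u]$, and $\ell(\theta)\le C\theta^k$ for $\theta\ge4u$. Since $\tilde\sigma\le u$,

$$-B\le\hat\theta_{E1}\le4u+Cu^{-k-1}\int_{4u}^\infty\theta^{k+1}e^{-(\theta^2-9u^2)/(2u^2)}\,d\theta\le C'u.$$

This proves (A10).

*Step 2: contamination.* Let a symmetric $g$ satisfy (A1) throughout the model, with $\delta=\hat\theta_E$, and let $F$ be a compactly supported member of the model. Fix $t>0$. Mix $F$ with its translate by $x$ in the first coordinate, giving the translate probability $t/|x|$. The mixture belongs to the model. Its mean $\theta_\pm$ is obtained by adding $\pm t$ to the first coordinate of $\theta(F)$, according to the sign of $x$.

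The integrand in (A1) is at most $\|\theta_\pm-\hat\theta_E\|^2$. Samples with $k$ translated observations have probability $O(|x|^{-k})$. Their contribution has upper limit at most zero: for $k=1,2$ this follows from (A10), and for $k\ge3$ from $\|\hat\theta_E\|=O(|x|)$. Letting $x\to\pm\infty$, we obtain

$$E_F\big[2g^T\{\theta(F)-\hat\theta_E\}-\|g\|^2\big]\pm2t\,E_Fg_1\ge0.$$

Since $t$ is arbitrary, $E_Fg_1=0$, and the same holds for every coordinate. We now apply the Preliminaries. In $\mathcal F_K$, mixtures of point masses give $g\equiv0$. In $\mathcal F_K^c$, mixtures of uniform laws on cubes give $g=0$ almost everywhere. ∎
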